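# Overlapping Cubes: One-Inclusion Minimum Degree and the Limits of Peeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine asymptotically the largest minimum degree of a one-inclusion graph of given VC-dimension. The density bound of Haussler, Littlestone and Warmuth shows that a class of VC-dimension $d\ge1$ has a concept of degree below $2d$. Kuzmin and Warmuth conjectured that $2d$ can be replaced by $d$. Rubinstein, Bartlett and Rubinstein disproved this and introduced the worst ratio $\kappa$ of minimum degree to VC-dimension, for which the best known lower bound has been $4/3$. Our main result is that $\kappa=2$. More precisely, for all $n$ and $d$ the largest minimum degree in the $n$-cube is within $6d^{2/3}$ of $\min\{n,2d\}$. At VC-dimension $(1/2+\epsilon)n$, every concept can retain all but $\epsilon^{-2}$ of its $n$ neighbors. The proof removes randomly anchored subcubes whose supports form a Turán system. Our second result concerns bounds intermediate between density and minimum degree: Hamming balls around all concepts certify a VC-dimension larger than half the degree, by a constant factor, exactly when their radius is linear in the degree. It follows from the first result that Peeling, and acyclic orientation in general, loses a factor of two in the worst case. For $k+1$ labels the analogous ratio is exactly $k+1$.

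*Key words:* one-inclusion graph, minimum degree, VC-dimension, peeling, Turán systems

## 1. Introduction

In [10,9] Haussler, Littlestone and Warmuth proved that the one-inclusion graph of a class of VC-dimension $d$ has at most $d$ times as many edges as vertices. The graph can therefore be oriented with outdegree at most $d$, which gives their $d/n$ mistake bound. There is also a greedy way to orient it: repeatedly remove a vertex of least degree, and direct its remaining edges outwards. For this procedure the density bound guarantees only outdegree $2d$.

Kuzmin and Warmuth [13] proposed the greedy procedure, called Peeling, as an unlabeled compression scheme. They conjectured that the factor of two is never needed, because every class has a concept of degree at most $d$. Rubinstein, Bartlett and Rubinstein [14] found a class of VC-dimension 10 and minimum degree 11. They defined the *uniform degree-VC ratio* $\kappa$ as the supremum of minimum degree over VC-dimension. They also asked whether some quantity between density and minimum degree bounds the VC-dimension from below.

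To our knowledge the best lower bound since then is $\kappa\ge4/3$. It comes from an example of Hall [7], which Chalopin, Chepoi, Moran and Warmuth [2] recognized as a maximum class of VC-dimension 3 without corners. For oriented matroids the minimum degree conjecture is the simplex conjecture of Las Vergnas (see [12]), recently disproved by Gu and Knauer [6]. Superlinear lower bounds are now known for recursive teaching [8]. These do not transfer to minimum degree, which can be far smaller than the size of a teaching set.

This paper shows that the factor of two is needed in full. After the background in Section 2, we construct classes in Section 3 by deleting subcubes from the $n$-cube. The example of [14] deletes three subcubes that are far apart. Ours deletes exponentially many and lets them overlap, requiring only that no point is close to many of them. Their dimension is twice the least that would suffice to bound the VC-dimension. This choice makes their total volume negligible as soon as the VC-dimension is slightly above $n/2$.

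In Section 4 we prove that the largest minimum degree at VC-dimension at most $d$ in the $n$-cube lies between
$$\min\{n,2d\}-6d^{2/3}\qquad\text{and}\qquad\min\{n,2d-1\}.$$
Hence $\kappa=2$. We also show that separated subcubes cannot approach this ratio. Section 5 takes up the question of intermediate bounds. We give such a bound, and show that Hamming balls of sublinear radius cannot improve the leading constant. Section 6 draws the consequences for Peeling and prediction, and Section 7 treats more than two labels.

The individual probabilistic steps are standard. They are the random covering argument for Turán systems [4] and the union bound used for list decoding of random codes [3]. The passage to the complement comes from [5,14]. What is new is their combination at the right dimension, and the bounds that result.

## 2. Definitions & background

We write $[n]=\{1,\dots,n\}$ and $\binom{n}{\le r}=\sum_{i=0}^r\binom ni$. Distance means Hamming distance, and $\log$ is to base 2. A *class* is a nonempty set $V\subseteq\{0,1\}^n$. Its members are *concepts*, and its complement is $\overline V$. Coordinates are also called *colors*.

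### 2.1. One-inclusion graphs and their density

A class $V$ *shatters* $I\subseteq[n]$ if its projection on $I$ is $\{0,1\}^I$. The largest size of a shattered set is $\mathrm{VC}(V)$. Sauer's Lemma [15] gives $|V|\le\binom{n}{\le\mathrm{VC}(V)}$, and $V$ is *maximum* when equality holds. It is *maximal* when adding any further concept increases its VC-dimension.

**Definition 1 (One-inclusion graphs)** *The graph $\mathcal G(V)$ has vertex-set $V$, with an edge between any two concepts at distance 1. Its minimum degree is denoted $\delta(V)$. Its* density *is its number of edges divided by $|V|$.*

We use the following sharp form of the density bound [14, Lemma 22 and Theorem 24].

**Theorem 2 (Density bound)** *If $V\subseteq\{0,1\}^n$ has $\mathrm{VC}(V)\le d$, where $1\le d\le n$, then the density of $\mathcal G(V)$ is at most*
$$D_n^d=\frac{n\binom{n-1}{\le d-1}}{\binom n{\le d}}<d .$$

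### 2.2. The complementary view

For $A\subseteq[n]$ and $\boldsymbol a\in\{0,1\}^A$, the subcube with *support* $A$ and *anchor* $\boldsymbol a$ is
$$C(A,\boldsymbol a)=\{\boldsymbol x\in\{0,1\}^n : x_i=a_i\text{ for all }i\in A\}.$$
The distance from $\boldsymbol x$ to this subcube is the number of $i\in A$ with $x_i\ne a_i$.

A pattern $\boldsymbol a$ is absent from the projection of $V$ on $I$ exactly when $C(I,\boldsymbol a)\subseteq\overline V$. This gives the following form of Floyd's forbidden labels [5], which is equivalent to [14, Theorem 31].

**Lemma 3** *For $d<n$, a class $V$ has $\mathrm{VC}(V)\le d$ iff every $(d+1)$-subset of $[n]$ contains the support of a subcube of $\overline V$.*

### 2.3. Minimum degree

**Definition 4 (Extremal minimum degree)** *For $n,d\ge1$ let*
$$\Delta(n,d)=\max\{\delta(V): V\subseteq\{0,1\}^n,\ \mathrm{VC}(V)\le d\}.$$
*The* uniform degree-VC ratio *[14] is $\kappa=\sup\delta(V)/\mathrm{VC}(V)$, taken over all classes of positive VC-dimension in all finite cubes.*

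Appending a constant coordinate changes neither the graph nor the VC-dimension, so $\Delta(n,d)$ is non-decreasing in $n$. Our construction controls more than the neighbors of a concept, and we record this as follows.

**Definition 5 (Locally full classes)** *A class $V$ is $(a,r)$-full if every $\boldsymbol v\in V$ has a set $J$ of at least $a$ colors such that flipping any $r$ or fewer colors of $J$ in $\boldsymbol v$ gives a concept of $V$.*

Thus $V$ is $(a,1)$-full iff $\delta(V)\ge a$.

## 3. Random complementary cubes

By Lemma 3, the supports of the deleted subcubes are enough to bound the VC-dimension. The anchors remain free, and we use them to control the degrees.

### 3.1. Choosing the supports

A family of $w$-sets such that every $m$-set contains one of them is called a *Turán system*. Each of its members will cost us a $2^{-w}$ fraction of the cube. For $m$ close to $n/2$ the choice $w=m$ is much too expensive, as the total cost is $\binom nm2^{-m}$. The next lemma shows that $w=2m-n$ is cheap.

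**Lemma 6 (Turán systems of small volume)** *Let $n/2<m\le n$ and $w=2m-n$. There are $w$-sets $A_1,\dots,A_M\subseteq[n]$ such that every $m$-subset of $[n]$ contains some $A_j$, and*
$$M\,2^{-w}\le(n+1)\,2^{-w^2/(2n)} .$$

**Proof.** Note that $1\le w\le m$. A uniformly random $w$-set lies in a given $m$-set with probability $p=\binom mw/\binom nw$. Draw $M=\lceil n/p\rceil\le(n+1)/p$ such sets independently. The expected number of $m$-sets containing none of them is at most
$$2^n(1-p)^M\le2^ne^{-n}<1 ,$$
so some outcome is a Turán system.

Since $2m=n+w$, and $1+x\ge2^x$ on $[0,1]$,
$$2^wp=\prod_{i=0}^{w-1}\frac{2m-2i}{n-i}=\prod_{i=0}^{w-1}\Big(1+\frac{w-i}{n-i}\Big)\ge\prod_{i=0}^{w-1}2^{(w-i)/n}\ge2^{w^2/(2n)} .$$
The claimed bound follows from $M2^{-w}\le(n+1)/(2^wp)$. ■

### 3.2. Choosing the anchors

The second step applies to any list of supports.

**Lemma 7 (Random anchoring)** *Let $A_1,\dots,A_M\subseteq[n]$ with $M\ge1$, let $r\ge1$, and suppose that*
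$$\mu=\sum_{j=1}^M\binom{|A_j|}{\le r}2^{-|A_j|}<1 .$$
*Put $s=\lfloor n/\log(1/\mu)\rfloor$. There are anchors $\boldsymbol a_j\in\{0,1\}^{A_j}$ for which*
$$V=\{0,1\}^n\setminus\bigcup_{j=1}^M C(A_j,\boldsymbol a_j)$$
*has at least $(1-\mu)2^n$ concepts and is $(n-s,r)$-full.*

**Proof.** Choose the anchors independently and uniformly, and write $C_j=C(A_j,\boldsymbol a_j)$. Call the index $j$ *near* a point $\boldsymbol x$ if $C_j$ is within distance $r$ of $\boldsymbol x$. For fixed $\boldsymbol x$ these $M$ events are independent, with probabilities $p_j=\binom{|A_j|}{\le r}2^{-|A_j|}$. The probability that at least $s+1$ of them occur is at most
$$\sum_{T\subseteq[M],\ |T|=s+1}\ \prod_{j\in T}p_j\ \le\ \mu^{s+1}\ <\ 2^{-n},$$
where the last step uses $s+1>n/\log(1/\mu)$. We can therefore fix the anchors so that every point of the cube has at most $s$ near indices.

The deleted subcubes contain at most $\sum_j2^{n-|A_j|}\le\mu2^n$ points. This gives the bound on $|V|$, and in particular $V$ is nonempty.

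Now let $\boldsymbol v\in V$. For each near index $j$ we have $\boldsymbol v\notin C_j$, so we may select a color in $A_j$ on which $\boldsymbol v$ disagrees with $\boldsymbol a_j$. Let $J$ be the set of colors never selected. Then $|J|\ge n-s$.

Suppose that $\boldsymbol x$ is obtained from $\boldsymbol v$ by flipping at most $r$ colors of $J$. If $j$ is near $\boldsymbol v$, then $\boldsymbol x$ still disagrees with $\boldsymbol a_j$ on the selected color. Otherwise $C_j$ is at distance more than $r$ from $\boldsymbol v$. In both cases $\boldsymbol x\notin C_j$, and so $\boldsymbol x\in V$. ■

**Theorem 8 (Overlapping cubes)** *Let $d<n\le2d+1$ and $r\ge1$. Put $w=2d+2-n$, and suppose that*
$$L=\frac{w^2}{2n}-\log\left((n+1)\binom w{\le r}\right)>0 .$$
*Then there is an $(n-\lfloor n/L\rfloor,\,r)$-full class $V\subseteq\{0,1\}^n$ with $\mathrm{VC}(V)\le d$ and $|V|\ge(1-2^{-L})2^n$.*

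**Proof.** Take the supports given by Lemma 6 for $m=d+1$. For them, $\mu=M2^{-w}\binom w{\le r}\le2^{-L}$. Lemma 7 gives a class with the stated size and fullness, and Lemma 3 bounds its VC-dimension. ■

## 4. One-inclusion minimum degree can approach twice VC-dimension

**Theorem 9 (Minimum degree bound)** *For all $n,d\ge1$,*
$$\min\{n,2d\}-6d^{2/3}\ \le\ \Delta(n,d)\ \le\ \min\{n,2d-1\}.$$

**Proof.** If $n\le d$ then $\Delta(n,d)=n$, attained by the whole cube, and both inequalities hold. Assume that $n>d$. Minimum degree is at most $n$ and at most twice the density, so the upper bound follows from Theorem 2.

A $d$-cube shows that $\Delta(n,d)\ge d$. This proves the lower bound for $d\le216$, since then $d\le6d^{2/3}$. Let $d>216$. In this range
$$2\log(2d+1)\le3d^{1/3}. \tag{1}$$
Indeed, at $d=216$ the left side is below $17.6$ and the right side is $18$. From there on the derivative of the left side is less than $3/d$, while that of the right side is $d^{-2/3}\ge 6/d$.

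Put $n_0=2d+2-\lceil4d^{2/3}\rceil$, so that $d<n_0<2d$. For $d<n\le n_0$, apply Theorem 8 with $r=1$. Here $4d^{2/3}\le w\le n\le2d$, and so by (1)
$$L\ \ge\ \frac{16d^{4/3}}{4d}-2\log(2d+1)\ \ge\ d^{1/3}.$$
Thus $\Delta(n,d)\ge n-n/L\ge n-2d^{2/3}$. For $n>n_0$, monotonicity in $n$ gives
$$\Delta(n,d)\ge\Delta(n_0,d)\ge n_0-2d^{2/3}\ge2d-6d^{2/3}. \qquad ■$$

When $d/n$ stays above $1/2$ by a constant, the number of missing neighbors is bounded independently of $n$.

**Theorem 10 (Almost full degree at half the dimension)** *For each $0<\epsilon<1/2$ there is a $\gamma>0$ such that, for all sufficiently large $n$, some class $V\subseteq\{0,1\}^n$ satisfies*

*(i) $\mathrm{VC}(V)\le(1/2+\epsilon)n$;*

*(ii) $|V|\ge(1-2^{-\epsilon^2n})2^n$; and*

*(iii) $V$ is $(n-\lfloor\epsilon^{-2}\rfloor,\lfloor\gamma n\rfloor)$-full. In particular $\delta(V)\ge n-\epsilon^{-2}$.*

**Proof.** Choose $0<\gamma<1/2$ with binary entropy $H(\gamma)\le\epsilon^2/2$. Apply Theorem 8 with $d=\lfloor(1/2+\epsilon)n\rfloor$ and $r=\lfloor\gamma n\rfloor$. Then $w>2\epsilon n$ and $\binom w{\le r}\le\binom n{\le r}\le2^{H(\gamma)n}$. For large $n$ it follows that
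$$L\ \ge\ 2\epsilon^2n-\epsilon^2n/2-\log(n+1)\ \ge\ \epsilon^2n ,$$
which gives all three claims. ■

The threshold $1/2$ is sharp. If $\mathrm{VC}(V)\le(1/2-\epsilon)n$, then by Theorem 2 some concept is missing at least $2\epsilon n$ neighbors.

### 4.1. The uniform degree-VC ratio

**Corollary 11** *$\kappa=2$, and the supremum is not attained.*

**Proof.** By Theorem 9, every class of positive VC-dimension has ratio less than 2, while $\Delta(2d,d)/d\to2$. ■

Lemma 48 of [14] states the strict inequality $\kappa<2$. Its proof establishes strictness for each individual class. Corollary 11 shows that strictness does not pass to the supremum.

**Remark 12** *For $d>216$, the class built at $n=n_0$ in the proof of Theorem 9 has at least $(1-2^{-d^{1/3}})\binom n{\le d}$ concepts. So the ratio 2 is approached by classes that meet Sauer's Lemma up to a factor $1-o(1)$.*

**Remark 13** *An error term that is a power of $d$ cannot be avoided in Theorem 9. Put $\beta=\binom{2d}d4^{-d}$, so that $\beta\ge1/(2\sqrt d)$. Then $D_{2d}^d=d/(1+\beta)$, and Theorems 2 and 9 give*
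$$\tfrac23\,d^{1/2}\ \le\ 2d-\Delta(2d,d)\ \le\ 6d^{2/3}.$$

### 4.2. Separated cubes do not suffice

The example of [14] has minimum degree $n-1$, because no concept is adjacent to two of its deleted subcubes. We show that such classes have ratio at most $5/3+o(1)$ as $n\to\infty$. In particular, $\epsilon^{-2}$ cannot be replaced by 1 in Theorem 10.

**Proposition 14** *If $n\ge15$ and $V\subseteq\{0,1\}^n$ has $\delta(V)\ge n-1$, then $\mathrm{VC}(V)+1>3n/5$.*

**Proof.** Any point with two neighbors in $\overline V$ lies in $\overline V$. As is familiar from bootstrap percolation [1], this forces each connected component $K$ of $\overline V$ to be a subcube. To see this, take a maximal subcube $C\subseteq K$. If $C\ne K$, then $K$ contains a point of a parallel subcube $C'$ adjacent to $C$. Every neighbor of that point in $C'$ has two neighbors in $K$, and so lies in $K$. Repeating the argument gives $C'\subseteq K$, contrary to maximality.

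Suppose that $m=\mathrm{VC}(V)+1\le3n/5$. Let the components have supports $A_1,\dots,A_M$, of sizes $w_1,\dots,w_M$. The components are disjoint and do not fill the cube. So $\sum_j2^{-w_j}<1$, and the supports are nonempty and pairwise intersecting.

By Lemma 3 every $m$-set contains some $A_j$, since a subcube of $\overline V$ lies in a single component. The complement of $A_j$ contains none of the supports, and hence $w_j\ge n-m+1$. Considering a uniformly random $m$-set gives
$$1\le\sum_{j:\,w_j\le m}2^{-w_j}g(w_j),\qquad\text{where}\quad g(w)=\prod_{i=0}^{w-1}\frac{2(m-i)}{n-i}. \tag{2}$$

Let $f(y)=\ln\big(2(3/5-y)/(1-y)\big)$. This function decreases on $[0,3/5)$ and is negative for $y>1/5$. For $n-m+1\le w\le m$ we have $2/5\le(w-1)/n<3/5$, and therefore
$$\ln g(w)\le\sum_{i=0}^{w-1}f(i/n)\le f(0)+n\int_0^{2/5}f(y)\,dy=\ln\frac65+\frac n5\ln\frac{2916}{3125}.$$
The last expression is negative for $n\ge15$. Now (2) gives $1\le\sum_j2^{-w_j}$, a contradiction. ■

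## 5. Bounds between density and minimum degree

We turn to the question of intermediate bounds raised in [14, Section 5.1]. The classes of Theorem 9 with $n=2d$ have density $(1-o(1))d$ and minimum degree $(2-o(1))d$. So no fixed weighted average of the two, with positive weight on the minimum degree, is a lower bound on the VC-dimension.

One may instead look beyond the immediate neighbors of a concept. For integers $1\le r\le a$, let $\lambda(a,r)$ be the least VC-dimension of an $(a,r)$-full class in any cube. The density bound gives $\lambda(a,r)\ge a/2$. To improve on this we count cubes in place of edges, by the usual induction on projections and reductions.

**Lemma 15 (Cube density bound)** *If $\mathrm{VC}(V)\le d$, then the number $c_r(V)$ of $r$-dimensional subcubes contained in $V$ is at most $\binom dr|V|$.*

**Proof.** We use induction on $n$. The cases $n=0$ and $r=0$ are trivial.

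Let $P$ be the projection of $V$ on $[n-1]$. Let $R\subseteq P$ consist of the points with both extensions in $V$. Then $|V|=|P|+|R|$ and $\mathrm{VC}(P)\le d$. Also $\mathrm{VC}(R)\le d-1$ unless $R$ is empty, in which case its terms below are zero.

The $r$-cubes of $V$ that use color $n$ correspond to the $(r-1)$-cubes of $R$. The others project to $r$-cubes of $P$, and such a cube has two preimages only when it lies in $R$. Hence
$$c_r(V)\le c_r(P)+c_r(R)+c_{r-1}(R)\le\binom dr|P|+\left[\binom{d-1}r+\binom{d-1}{r-1}\right]|R|=\binom dr|V| .\qquad ■$$

**Theorem 16 (Local bounds on VC-dimension)** *For all $1\le r\le a$,*
$$\lambda(a,r)\ \ge\ \frac a2+\frac{r-1}4 .$$
*For any sequence of integers $1\le r_a\le a$, we have $\lambda(a,r_a)/a\to1/2$ iff $r_a/a\to0$.*

**Proof.** Let $V$ be $(a,r)$-full with VC-dimension $d$. We may assume that $d<a$. Each concept lies in at least $\binom ar$ of the $r$-cubes of $V$, so Lemma 15 gives $\binom dr\ge2^{-r}\binom ar$. In particular $d\ge r$.

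The function $x\mapsto\ln\big((d-x)/(a-x)\big)$ is concave on $[0,d)$. Writing $t=(r-1)/2$, Jensen's inequality gives
$$2^{-r}\ \le\ \prod_{i=0}^{r-1}\frac{d-i}{a-i}\ \le\ \left(\frac{d-t}{a-t}\right)^r .$$
Thus $2d\ge a+t$. This proves the inequality, and with it the "only if" statement.

For the converse, suppose that $r_a/a\to0$ and fix $0<\epsilon<1/2$. Apply Theorem 10 with $n=a+\lfloor\epsilon^{-2}\rfloor$. For large $a$ we have $r_a\le\lfloor\gamma n\rfloor$, so the resulting class is $(a,r_a)$-full. Therefore $\limsup\lambda(a,r_a)/a\le1/2+\epsilon$, and $\epsilon$ was arbitrary. ■

## 6. Consequences for peeling and prediction

The Peeling algorithm of [13] repeatedly deletes a concept of least degree, and represents it by the colors of the edges deleted with it. The *size* of a run is the size of its largest representative.

**Theorem 17 (The price of peeling)** *Over the classes $V\subseteq\{0,1\}^n$ with $\mathrm{VC}(V)\le d$, each of the following quantities has maximum value $\Delta(n,d)$:*

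*(i) the size of Peeling on $V$, under any tie-breaking rule; and*

*(ii) the least maximum outdegree of an acyclic orientation of $\mathcal G(V)$.*

*For $n\ge2d$ this value is $2d-O(d^{2/3})$, and it is attained by a maximal class of VC-dimension $d$.*

**Proof.** We use the standard description of graph degeneracy. Let $p(V)$ be the maximum of $\delta(W)$ over nonempty $W\subseteq V$.

Every vertex removed by Peeling has current degree at most $p(V)$. Directing each edge away from its first-removed endpoint gives an acyclic orientation, whose maximum outdegree is the size of the run. Conversely, in any acyclic orientation each subgraph $\mathcal G(W)$ has a source, and its outdegree is at least $\delta(W)$. So both quantities equal $p(V)$.

Passing to a subclass cannot increase VC-dimension, and hence the largest value of $p(V)$ is $\Delta(n,d)$. The estimate for $n\ge 2d$ is Theorem 9.

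Finally, adding a concept never decreases $p$, and increases VC-dimension by at most one. When $n>d$, an extremal class therefore extends to an extremal class that is maximal of VC-dimension $d$. ■

To interpret this for prediction, take $[n]$ as the domain and hold out one point uniformly at random. An orientation of $\mathcal G(V)$ then errs on a target concept with probability equal to its outdegree divided by $n$ [10]. Unrestricted orientations guarantee error at most $d/n$. For $n\ge2d$, the best guarantee available to acyclic orientations is $(2-o(1))d/n$ as $d\to\infty$.

A learner that ranks the concepts in advance and outputs the first consistent one induces an acyclic orientation. On the classes of Theorem 10, every such learner has leave-one-out error at least $1-1/(\epsilon^2n)$ on its last-ranked concept. The one-inclusion strategy has error at most $1/2+\epsilon$ on every concept of the same class.

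## 7. Minimum degree for multiclass hypergraphs

Let $k\ge1$ and $V\subseteq\{0,\dots,k\}^n$. A *full hyperedge* is a set of $k+1$ concepts that agree outside one coordinate. These are the only hyperedges on which a predictor that may name $k$ labels needs to risk a mistake.

Let $e(V)$ be the number of full hyperedges, and let $\delta_k(V)$ be the least number of them through any one concept. Following Karpovsky and Milman [11], let $\dim(V)$ be the largest size of a set $I$ on which $V$ projects onto $\{0,\dots,k\}^I$. For $k=1$, $\delta_k$ and $\dim$ are the minimum degree and the VC-dimension.

**Theorem 18 (Multiclass degree-dimension ratio)** *Every nonempty $V\subseteq\{0,\dots,k\}^n$ satisfies $\delta_k(V)\le(k+1)\dim(V)$. For each $0<\epsilon<1/2$ and all sufficiently large $n$, some nonempty $V$ satisfies*
$$\dim(V)\le\Big(\frac1{k+1}+\epsilon\Big)n\qquad\text{and}\qquad\delta_k(V)\ge n-\frac{3\log(k+1)}{\epsilon^2}.$$
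*Hence the supremum of $\delta_k(V)/\dim(V)$ is $k+1$.*

**Proof.** Write $q=k+1$. For the upper bound it suffices to show that $\dim(V)\le d$ implies $e(V)\le d|V|$. We use induction on $n$, the case $n=0$ being trivial.

For $j\in[q]$, let $V_j$ be the set of points of $\{0,\dots,k\}^{n-1}$ with at least $j$ extensions in $V$. Then $|V|=\sum_j|V_j|$. Each nonempty $V_j$ has dimension at most $d$. If $V_q$ is nonempty, it has dimension at most $d-1$.

There are $|V_q|$ full hyperedges in the last direction. If $t$ of the other full hyperedges share a projection, then that projection is a full hyperedge of each of $V_1,\dots,V_t$. Thus
$$e(V)\le|V_q|+\sum_{j=1}^qe(V_j)\le|V_q|+d\sum_{j<q}|V_j|+(d-1)|V_q|=d|V| .$$

For the construction put $m=\lfloor(1/q+\epsilon)n\rfloor+1$ and $w=\lfloor\epsilon n/2\rfloor$. The probability $p$ that a random $w$-set lies in a given $m$-set satisfies
$$q^wp\ \ge\ \big(q(m-w)/n\big)^w\ \ge\ (1+\epsilon)^w\ \ge\ 2^{\epsilon w}.$$
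As in Lemma 6, there are $M\le(n+1)/p$ sets $A_j$ of size $w$ such that every $m$-set contains one of them.

Give each $A_j$ an independent uniform anchor in $\{0,\dots,k\}^{A_j}$. Let $V$ consist of the points that agree completely with no anchor. No $m$-set then carries all patterns, so $\dim(V)<m$.

For a fixed point, the expected number of anchors from which it differs in at most one position is
$$\mu=M(1+kw)q^{-w}\ \le\ (n+1)(1+kw)2^{-\epsilon w}\ \le\ 2^{-\epsilon^2n/3}$$
when $n$ is large. At most $\mu q^n$ points are deleted, so $V$ is nonempty. With $s=\lfloor3\epsilon^{-2}\log q\rfloor$ we have $q^n\mu^{s+1}<1$. By the union bound in Lemma 7, the anchors can be fixed so that each point has at most $s$ such anchors.

Let $\boldsymbol v\in V$. If there is no full hyperedge through $\boldsymbol v$ in direction $i$, then some anchor differs from $\boldsymbol v$ at $i$ and nowhere else on its support. Distinct directions require distinct anchors, so there are at most $s$ such directions. ■

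## 8. Conclusions and open problems

We have shown that the uniform degree-VC ratio equals 2, and have determined the largest minimum degree for every $n$ and $d$ up to an additive $6d^{2/3}$. The bound obtained by doubling the density is therefore asymptotically the right bound for Peeling and for acyclic one-inclusion strategies. The same ratio is approached when every concept must be the center of a Hamming ball of any sublinear radius.

The order of the error term remains open. For $n=2d$ it lies between $d^{1/2}$ and $d^{2/3}$ by Remark 13. When $n$ is unrestricted, we have not excluded minimum degree $2d-O(1)$. We also do not know whether the number of missing neighbors in Theorem 10 must grow as $\epsilon\to0$.

Our results do not determine the ratio for maximum classes. By Remark 12, a bound below 2 for those classes would have to distinguish them from classes that meet Sauer's Lemma up to a factor $1-o(1)$.

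## References

[1] J. Balogh, B. Bollobás, Bootstrap percolation on the hypercube. *Probability Theory and Related Fields*, **134** (2006) 624–648.

[2] J. Chalopin, V. Chepoi, S. Moran, M.K. Warmuth, Unlabeled sample compression schemes and corner peelings for ample and maximum classes. *Journal of Computer and System Sciences*, **127** (2022) 1–28.

[3] P. Elias, Error-correcting codes for list decoding. *IEEE Transactions on Information Theory*, **37**(1) (1991) 5–12.

[4] P. Erdős, J. Spencer, *Probabilistic Methods in Combinatorics*. Academic Press, 1974.

[5] S. Floyd, *On space-bounded learning and the Vapnik-Chervonenkis dimension*. PhD thesis, Technical report TR-89-061, International Computer Science Institute, Berkeley, 1989.

[6] Q. Gu, K. Knauer, Neither simpliciality nor mutation connectivity: conjectures of Las Vergnas and Cordovil–Las Vergnas fail. arXiv:2609.15850, 2026.

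[7] H.T. Hall, *Counterexamples in discrete geometry*. PhD thesis, University of California, Berkeley, 2004.

[8] S. Hanneke, A. Shaeiri, Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

[9] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory (A)*, **69**(2) (1995) 217–232.

[10] D. Haussler, N. Littlestone, M.K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, **115**(2) (1994) 248–292.

[11] M.G. Karpovsky, V.D. Milman, Coordinate density of sets of vectors. *Discrete Mathematics*, **24** (1978) 177–184.

[12] K. Knauer, T. Marc, Corners and simpliciality in oriented matroids and partial cubes. arXiv:2002.11403, 2020.

[13] D. Kuzmin, M.K. Warmuth, Unlabeled compression schemes for maximum classes. *Journal of Machine Learning Research*, **8** (2007) 2047–2081.

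[14] B.I.P. Rubinstein, P.L. Bartlett, J.H. Rubinstein, Shifting: one-inclusion mistake bounds and sample compression. Technical report UCB/EECS-2007-86, University of California, Berkeley, 2007.

[15] N. Sauer, On the density of families of sets. *Journal of Combinatorial Theory (A)*, **13** (1972) 145–147.
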